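# Sharp Thresholds for Hessian Recovery by Dynamic Scaling and for Random Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg and Pichler choose the proximal term of a bundle method by a semidefinite program and study when it returns the Hessian of a convex quadratic. We determine this for positive definite Hessians, an exact gradient at the center, and independent Gaussian steps. For the trace objective and isotropic steps in $\mathbb R^n$, the probability of exact recovery jumps from 0 to 1 at $(1+o(1))n^2$ steps, whatever the Hessian. Equivalently, $n^2$ is the sharp threshold for a uniformly random frame to be scalable.

This follows from a general theorem. Suppose that, after linear normalization, a random vector $Y\in\mathbb R^d$ has bounded marginal moments, concentrated quadratic forms and a uniform small ball bound. Among sample sizes of order $d$, the convex hull of independent copies of $Y$ captures the origin at size $(1+o(1))d/\delta$, where $\delta=\inf_\mu\mathbb E(Z+\mu^\top Y)_+^2$ and $Z$ is an independent standard normal variable. Neither symmetry nor independent coordinates are required. In particular, Wendel's threshold $2d$ holds at the barycenter of every convex body.

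**Keywords:** bundle methods, scalable frames, random polytopes, phase transitions

**MSC 2020:** 90C25; 90C22, 60D05, 42C15

## 1 Introduction

A bundle method minimizes a convex function $f\colon\mathbb R^n\to\mathbb R$ by repeatedly minimizing a cutting model plus a proximal term $\frac12\|y-\hat y\|_H^2$ around a center $\hat y$. In the *dynamic scaling* of Helmberg and Pichler [11], $H$ is the cheapest matrix for which a quadratic model lies above the collected cuts, up to a tolerance. We recall the case needed here.

Let $f$ be quadratic with Hessian $A\succ0$, and let the cuts be taken at $y^i=\hat y+s_i$ with *steps* $s_i\ne0$. Suppose that the aggregate subgradient is $\nabla f(\hat y)$ and that the tolerance is the aggregate's linearization error at $\hat y$. The requirement is then

$$f(\hat y)+\nabla f(\hat y)^\top(y-\hat y)+\tfrac12\|y-\hat y\|_H^2\ \ge\ f(y^i)+\nabla f(y^i)^\top(y-y^i)\qquad\text{for all }y.$$

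For a cost matrix $C\succ0$, [11, Lemma 1] turns the choice of $H$ into

$$\text{minimize }\ \langle C,H\rangle\quad\text{subject to}\quad H\succeq\frac{As_is_i^\top A}{s_i^\top As_i},\quad i=1,\dots,k.\tag{1}$$

It is shown in [11] that $A$ is optimal if the steps are conjugate directions and $C$ is matched to them, or if they are eigenvectors of $A$ and $C=I$. For random steps the computed solutions deviated from $A$. We determine how many independent Gaussian steps are needed for exact recovery. For isotropic steps and $C=I$ the answer is $(1+o(1))n^2$.

Recovery turns out to be an instance of a classical question. Given independent copies $Y_1,\dots,Y_k$ of a random vector $Y\in\mathbb R^d$, when does their convex hull contain the origin? With a standard normal $Z$ independent of $Y$, put

$$\delta_\mu=\mathbb E\,(Z+\mu^\top Y)_+^2,\qquad \delta(Y)=\inf_{\mu\in\mathbb R^d}\delta_\mu .\tag{2}$$

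Our main result, Theorem 6, states that in the range $k=O(d)$ there is a sharp threshold at $k=d/\delta(Y)$. It assumes the moment, concentration and small ball conditions (R1)–(R3) of Section 3. After linear normalization these hold for all log-concave vectors and for the quadratic features arising from (1).

**Outline.** Section 2 shows that recovery does not depend on $A$. For $C=I$ it means that the steps form a *scalable frame*, i.e., that they can be rescaled to a tight frame. The probability of this event was studied in [5]; see also the sample size bounds in [24, Appendix K].

Sections 3 and 4 prove the general threshold. For symmetric laws in general position, the formula of Wendel [23] and Cover [6] puts it at $2d$. Wagner and Welzl [21] showed that no absolutely continuous law captures the origin more easily. Without symmetry, Hayakawa, Lyons and Oberhauser [9, 10] proved that about $3d$ divided by the halfspace depth of the origin is a sufficient sample size. This gives the order $n^2$ for frames, but neither the constant nor a sharp transition.

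For Gaussian logistic regression, a formula of type (2) is due to Candès and Sur [2]. Universality theorems transfer Gaussian thresholds to independent entries and to certain random feature models [19, 20]. The Gaussian prediction $n^2/4$ has also been established for ellipsoid fitting, a different problem with the same quadratic features [1, 7, 14, 18]. The threshold found here is in general not that of a Gaussian vector with the same first two moments. Non-Gaussian corrections of a related kind were found for specific learning models in [16, 22].

Our proof starts from leave-one-out expansions in the manner of El Karoui [8] and ends with an argument modeled on Mendelson's small ball method [17]. The step that removes the need for independent coordinates is Lemma 3, a martingale central limit theorem along the samples that is driven by the concentration of quadratic forms. Section 5 applies the threshold to dynamic scaling, convex bodies, linear separability and cubature. Section 6 lists some remaining questions.

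**Notation.** The space $S^n$ of symmetric matrices carries the trace inner product and the Loewner order $\succeq$. We write $\|s\|_A^2=s^\top As$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$ the $L^p$ norm of a random variable.

## 2 Exact Recovery of the Hessian

We say that (1) *recovers* $A$ if $A$ is its only optimal solution. The following criterion is an optimality condition of John type. It can also be read off the complementarity conditions in [11, Theorem 4].

**Lemma 1** *For $A,C\succ0$ and nonzero steps $s_1,\dots,s_k$ the following are equivalent.*

1. *Program (1) recovers $A$.*
2. *The matrix $A$ is optimal for (1).*
3. *No $X\in S^n$ satisfies $\langle C,X\rangle=0$ and $s_i^\top Xs_i>0$ for all $i$.*
4. *There are $\zeta_i\ge0$ with $C=\sum_i\zeta_is_is_i^\top$.*

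**Proof.** Put $g_i=As_i/\|s_i\|_A$. For $H\succ0$, constraint $i$ reads $g_i^\top H^{-1}g_i\le1$, and it holds with equality at $H=A$. Clearly 1 implies 2.

Suppose $X$ violates 3. Subtracting a small multiple of $I$ gives $\langle C,X\rangle<0$ and keeps the strict inequalities. The derivative of $g_i^\top(A+tX)^{-1}g_i$ at $t=0$ is $-s_i^\top Xs_i/\|s_i\|_A^2<0$. So $A+tX$ is feasible and cheaper than $A$ for small $t>0$. Thus 2 implies 3.

If 4 fails, Farkas' lemma gives $X$ with $\langle C,X\rangle<0$ and $s_i^\top Xs_i\ge0$ for all $i$. Adding a suitable positive multiple of $I$ violates 3.

Finally, assume 4. Every feasible $H$ has $s_i^\top Hs_i\ge(g_i^\top s_i)^2=s_i^\top As_i$, so $\langle C,H\rangle\ge\langle C,A\rangle$. In case of equality, each $s_i$ with $\zeta_i>0$ lies in the kernel of $H-g_ig_i^\top\succeq0$, which means $Hs_i=As_i$. These steps span $\mathbb R^n$ because $C\succ0$. Hence $H=A$. ■

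So conjugacy and eigenvectors are not needed. Any orthogonal basis recovers every Hessian for $C=I$, and any spanning set of steps does so for $C=\sum_is_is_i^\top$.

For a prescribed $C$, consider the space of quadratic forms

$$\mathcal P_C=\{s\mapsto s^\top Xs:\ X\in S^n,\ \langle C,X\rangle=0\},\qquad d=\dim\mathcal P_C=\tfrac12n(n+1)-1 .$$

Let $Y_i\in\mathbb R^d$ list the values of a basis of $\mathcal P_C$ at $s_i$. By separation, condition 3 says exactly that $0\in\operatorname{conv}\{Y_1,\dots,Y_k\}$. For random steps these vectors are not symmetric, and their $d$ coordinates are functions of only $n$ random numbers. The next two sections develop a theory that covers this situation.

## 3 A Proximal Subproblem with Random Data

Fix $c\in(0,\frac12]$ and numbers $\kappa_p\ge1$ for $p\ge1$. We call $Y\in\mathbb R^d$ *regular* if $\mathbb E\,YY^\top=I$ and, for all unit vectors $v$, all $M\in S^d$ with $\|M\|\le1$, all $p\ge1$ and all $t>0$,

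$$\|v^\top Y\|_p\le\kappa_p,\tag{R1}$$

$$\|Y^\top MY-\operatorname{tr}M\|_p\le\kappa_p\,d^{1-c},\tag{R2}$$

$$\mathbb P(|v^\top Y|\le t)\le\kappa_1t^c.\tag{R3}$$

The mean of $Y$ need not vanish. Regularity is preserved if $Y$ is multiplied by a random sign, even one that depends on $Y$.

Let $Y_0,Y_1,\dots$ be independent copies of a regular vector. Fix $\bar\alpha\ge1$, let $1\le k\le\bar\alpha d$, and put $\alpha=k/d$ and $N=k+d$. Let $\lambda=d^{-a}$, where $a\in(0,1)$ will be chosen in Lemma 4. The letter $K$ denotes constants that depend only on $a,\bar\alpha,c,(\kappa_p)$ and may change from line to line. Constants $K_p$ may also depend on $p$.

Fix a smooth convex function $\ell$ that vanishes on $(-\infty,-1]$, with $0\le\ell''\le1$ everywhere and $\ell''=1$ on $[0,\infty)$. Its third and fourth derivatives are bounded, and

$$\ell'\ge0,\qquad\ell'(0)>0,\qquad\ell(t)\ge\tfrac12t_+^2,\qquad(\ell'')^2\le K\ell'.$$

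The last bound follows by integrating $2\ell''\ell'''\le K\ell''$. With independent uniform signs $\varsigma_i$ and a switch $\beta\in\{0,1\}$, define

$$x_i=Y_i/\sqrt d,\quad\ell_i=\ell\quad(i\le k),\qquad\quad x_i=\varsigma_iY_i/\sqrt d,\quad\ell_i(t)=-\beta t\quad(k<i\le N).$$

Put $h=\sum_{i=k+1}^Nx_i$. We study the minimizer $\theta$ of the $\lambda$-strongly convex function

$$F(v)=\frac\lambda2\|v\|^2+\sum_{i=1}^N\ell_i(x_i^\top v)=\frac\lambda2\|v\|^2+\sum_{i=1}^k\ell(x_i^\top v)-\beta h^\top v .$$

For $\beta=0$ the minimizer tries to separate the sample from the origin. For $\beta=1$ the linear term measures the size of the cone of separating directions.

Let $F_i$ be $F$ without its $i$-th summand, and let $\theta_i$ minimize $F_i$. Put

$$t_i=x_i^\top\theta,\qquad u_i=x_i^\top\theta_i,\qquad w_i=\ell_i'(t_i),$$

$$G=\nabla^2F(\theta),\qquad G_i=\nabla^2F_i(\theta_i),\qquad\gamma=\tfrac1d\,\mathbb E\operatorname{tr}G^{-1}\le1/\lambda .$$

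Optimality of $\theta$ reads

$$\lambda\theta+\sum_{i=1}^kw_ix_i=\beta h.\tag{3}$$

To keep track of errors, write $\xi=O_*(\zeta)$ if $\|\xi\|_p\le K_p\lambda^{-b}\zeta$ for all $p\geq1$. Here $\zeta$ is deterministic and $b$ is a numerical constant that does not depend on $a$ or $p$. For vectors and matrices the notation refers to their norm, and all bounds are uniform in the indices.

Such bounds may be added and multiplied, and they pass to conditional expectations. They also pass to a maximum over $N$ indices at the price of increasing $b$ by one, as one sees by using a moment of order at least $1/a$. We call a quantity *$i$-free* if it is a function of $(x_j)_{j\ne i}$. Three tools will be used repeatedly.

**(T1)** By (R1), $x_i=O_*(1)$. If $v=O_*(\zeta)$ is $i$-free, then $v^\top x_i=O_*(\zeta/\sqrt d)$.

**(T2)** For $S=\sum_{j=1}^Nx_jx_j^\top$, the matrix Rosenthal inequality [4, Theorem A.1] gives

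$$\big\|\,\|S\|\,\big\|_p\le K\Big(\|\mathbb ES\|+(p+\log d)\,\big\|\max_j\|x_j\|^2\big\|_p\Big).$$

Thus $S=O_*(1)$. For arbitrary random coefficients $e_j=O_*(\zeta)$ it follows that $\sum_je_jx_j=O_*(\zeta\sqrt d)$ and $\sum_je_jx_jx_j^\top=O_*(\zeta)$.

**(T3)** By Burkholder's inequality, a sum of $N$ real martingale differences of size $O_*(1)$ is $O_*(\sqrt d)$. Let $\mathbb E_i$ denote expectation given $x_1,\dots,x_i$. The operator $\mathbb E_i-\mathbb E_{i-1}$ annihilates $i$-free quantities. Hence, if a real variable $V$ is within $O_*(1)$ of an $i$-free variable for every $i$, then $V-\mathbb EV=O_*(\sqrt d)$.

We first describe the influence of a single sample.

**Lemma 2** *We have $\theta,\theta_i=O_*(\sqrt d)$, and $\theta-\theta_i$, $u_i$, $t_i$, $w_i$ are $O_*(1)$. Furthermore,*

$$v^\top(\theta-\theta_i)=O_*(1)\qquad\text{for every $i$-free }v=O_*(\sqrt d),\tag{4}$$

$$t_i+\gamma w_i=u_i+O_*(d^{-c}),\tag{5}$$

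$$\lambda\gamma+\alpha\,\mathbb E\,\frac{\gamma\ell''(t_1)}{1+\gamma\ell''(t_1)}=1+O_*(d^{-c}).\tag{6}$$

**Proof.** Strong convexity and (T2) give $\|\theta\|\le\|\nabla F(0)\|/\lambda=O_*(\sqrt d)$, and likewise for $\theta_i$. So $u_i=O_*(1)$ by (T1). Next,

$$\|\theta-\theta_i\|\le\|\nabla F(\theta_i)\|/\lambda=|\ell_i'(u_i)|\,\|x_i\|/\lambda=O_*(1),$$

which also bounds $t_i$ and $w_i$.

Put $\Delta=-w_iG_i^{-1}x_i$. For $j\ne i$ the vector $G_i^{-1}x_j$ is $i$-free, so $x_j^\top\Delta=O_*(d^{-1/2})$. Taylor expansion gives

$$\nabla F_i(\theta_i+\Delta)=-w_ix_i+\sum_{j\ne i}e_jx_j\qquad\text{with}\quad|e_j|\le K(x_j^\top\Delta)^2=O_*(1/d).$$

On the other hand $\nabla F_i(\theta)=-w_ix_i$. By (T2) and strong convexity,

$$\theta-\theta_i=-w_iG_i^{-1}x_i+O_*(d^{-1/2}).\tag{7}$$

Together with (T1), this proves (4).

Now write $G=G_i+D+\ell_i''(t_i)x_ix_i^\top$, where

$$D=\sum_{j\ne i}\big[\ell_j''(x_j^\top\theta)-\ell_j''(x_j^\top\theta_i)\big]x_jx_j^\top .$$

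By (4), $x_j^\top(\theta-\theta_i)=O_*(d^{-1/2})$ for $j\neq i$, so $D=O_*(d^{-1/2})$. Both $G_i$ and $G_i+D$ are $\succeq\lambda I$, and the rank one term changes the trace of the inverse by at most $1/\lambda$. Expanding the inverse to first order in $D$ therefore gives

$$\operatorname{tr}G^{-1}-\operatorname{tr}G_i^{-1}=-\operatorname{tr}(G_i^{-2}D)+O_*(1).$$

Expanding $\ell_j''$ gives $\operatorname{tr}(G_i^{-2}D)=v^\top(\theta-\theta_i)+O_*(1)$, with the $i$-free vector

$$v=\sum_{j\ne i}\ell_j'''(x_j^\top\theta_i)\,(x_j^\top G_i^{-2}x_j)\,x_j=O_*(\sqrt d).$$

By (4), $\operatorname{tr}G^{-1}-\operatorname{tr}G_i^{-1}=O_*(1)$. So both traces equal $\gamma d+O_*(\sqrt d)$ by (T3). Condition (R2) now yields

$$x_i^\top G_i^{-1}x_i=\gamma+O_*(d^{-c}),$$

and multiplying (7) by $x_i^\top$ proves (5).

The number $q_i=x_i^\top(G_i+D)^{-1}x_i$ is also $\gamma+O_*(d^{-c})$. By the Sherman–Morrison formula,

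$$d=\operatorname{tr}(G^{-1}G)=\lambda\operatorname{tr}G^{-1}+\sum_{i=1}^k\frac{q_i\ell''(t_i)}{1+q_i\ell''(t_i)}.$$

Taking expectations proves (6). ■

Define the deterministic quantities

$$m=\frac{\mathbb E\theta}{\sqrt d},\qquad r^2=\frac{\mathbb E\|\theta-\mathbb E\theta\|^2}{d},\qquad R^2=r^2+\|m\|^2=\frac{\mathbb E\|\theta\|^2}{d},$$

with $r,R\geq0$. Marginals of a regular vector may be far from Gaussian. The next lemma shows that, as seen by a fresh sample, all non-Gaussian behavior of $\theta$ comes from its mean.

**Lemma 3** *On an extension of the probability space there is a standard normal $Z$, independent of $Y_0$, such that $U=m^\top Y_0+rZ$ satisfies*

$$\|x_0^\top\theta_1-U\|_2=O_*(d^{-c/4}).$$

**Proof.** We first record a general estimate. Let $X_1,\dots,X_N\in L^4$ be real martingale differences. By the Skorokhod embedding [12, Chapter 14], their partial sums can be realized as $B(T_j)$ for a Brownian motion $B$ and increasing stopping times $T_j$ with $T_0=0$. Moreover, the variables $T_j-T_{j-1}-X_j^2$ are martingale differences, and $\mathbb E(T_j-T_{j-1})^2\le4\,\mathbb EX_j^4$. Consequently,

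$$\mathbb E\big(B(T_N)-B(r^2)\big)^2=\mathbb E|T_N-r^2|\le\mathbb E\Big|\sum_jX_j^2-r^2\Big|+\Big(5\sum_j\mathbb EX_j^4\Big)^{1/2}.\tag{8}$$

The right side thus bounds the squared quadratic Wasserstein distance between the law of $\sum_jX_j$ and $\mathcal N(0,r^2)$.

Write $\theta-\mathbb E\theta=\sum_{i=1}^N\xi_i$ with

$$\xi_i=(\mathbb E_i-\mathbb E_{i-1})(\theta-\theta_i)=O_*(1),$$

and put $M=\sum_i\xi_i\xi_i^\top$. If $v=O_*(\sqrt d)$ is a function of $x_1,\dots,x_{i-1}$, then $v^\top\xi_i=O_*(1)$ by (4). We use this twice. First, $\xi_j^\top\xi_i=O_*(d^{-1/2})$ for $j<i$, so

$$\|M\|_F^2=\sum_{i,j}(\xi_i^\top\xi_j)^2=O_*(d).$$

Second, by (T3),

$$\|\theta-\mathbb E\theta\|^2-\operatorname{tr}M=2\sum_i(\mathbb E_{i-1}\theta-\mathbb E\theta)^\top\xi_i=O_*(\sqrt d).$$

In addition, (4) gives

$$\|\theta-\mathbb E\theta\|^2-\|\theta_i-\mathbb E\theta\|^2=2(\theta_i-\mathbb E\theta)^\top(\theta-\theta_i)+\|\theta-\theta_i\|^2=O_*(1).$$

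Another application of (T3) shows

$$\|\theta-\mathbb E\theta\|^2=r^2d+O_*(\sqrt d),\qquad\operatorname{tr}M=r^2d+O_*(\sqrt d).\tag{9}$$

Split $M=M'+M''$ spectrally, with $M''$ carrying the eigenvalues above $d^{c/2}$. Both parts are independent of $x_0$. By (R2),

$$x_0^\top M'x_0=\tfrac1d\operatorname{tr}M'+O_*(d^{-c/2}).$$

The nonnegative variable $x_0^\top M''x_0$ has conditional mean

$$\tfrac1d\operatorname{tr}M''\le d^{-1-c/2}\|M\|_F^2=O_*(d^{-c/2}).$$

Combining these with (9), we obtain $\mathbb E|x_0^\top Mx_0-r^2|=O_*(d^{-c/2})$.

Given $Y_0$, the variables $X_i=x_0^\top\xi_i$ are martingale differences with $\sum_iX_i^2=x_0^\top Mx_0$. Also $\sum_i\mathbb EX_i^4=O_*(1/d)$ by (R1). Apply (8) conditionally on $Y_0$, use the quantile coupling, and average over $Y_0$. This yields a variable $Z$ that is standard normal given $Y_0$, with

$$\|x_0^\top(\theta-\mathbb E\theta)-rZ\|_2=O_*(d^{-c/4}).$$

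It remains to note that $x_0^\top\mathbb E\theta=m^\top Y_0$ and $x_0^\top(\theta-\theta_1)=O_*(d^{-1/2})$. ■

We can now reduce the subproblem to a few equations. Let $\pi(u)$ be the solution $t$ of $t+\gamma\ell'(t)=u$, and put

$$\psi=\ell'\circ\pi\ge0,\qquad\sigma=\big(\alpha\,\mathbb E\psi(U)^2\big)^{1/2}.$$

Then $u=\pi(u)+\gamma\psi(u)$ and $\psi'=\frac{\ell''}{1+\gamma\ell''}\circ\pi\in[0,1]$. The functions $\pi,\psi,\psi'$ are Lipschitz uniformly in $\gamma$, with $\pi(-1)=-1$ and $\psi(-1)=0$. We write $\doteq$ for equality up to an error of norm at most $K\lambda^{10}$.

**Lemma 4** *There is an $a\in(0,1)$, depending only on $c$, for which*

$$\gamma\big(\lambda+\alpha\,\mathbb E\psi'(U)\big)\doteq1,\tag{10}$$

$$\lambda m+\alpha\,\mathbb E[\psi(U)Y_0]\doteq0,\tag{11}$$

$$r^2\doteq\gamma^2(\sigma^2+\beta),\tag{12}$$

$$\tfrac1d\,\mathbb E\,h^\top\theta\doteq\beta\gamma,\qquad\mathbb Ew_1\doteq\mathbb E\psi(U),\qquad\mathbb E(t_1)_+^2\doteq\mathbb E\,\pi(U)_+^2,\tag{13}$$

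$$\|t_i+\gamma w_i\|_p\le K_p(1+R)\qquad\text{for all }p\geq1.\tag{14}$$

**Proof.** We first derive (10)–(13) with errors $O_*(d^{-c/4})$. By (5), $t_1=\pi(u_1)+O_*(d^{-c})$ and $w_1=\psi(u_1)+O_*(d^{-c})$. The pair $(Y_1,u_1)$ has the law of $(Y_0,x_0^\top\theta_1)$. By Lemma 3 and the Cauchy–Schwarz inequality, we may therefore replace $(Y_1,t_1,w_1)$ by $(Y_0,\pi(U),\psi(U))$ in each of the expectations below.

This gives the last two relations in (13) and turns (6) into (10). For $i>k$ we have $w_i=-\beta$, and $\mathbb Eu_i=0$ because of the sign $\varsigma_i$. So (5) gives the first relation in (13). Multiplying (3) by $v^\top/\sqrt d$ for an arbitrary deterministic unit vector $v$ and taking expectations gives (11).

Multiplying (3) by $\theta^\top/d$ and taking expectations gives

$$\lambda(r^2+\|m\|^2)+\alpha\,\mathbb E\big[\psi(U)\big(m^\top Y_0+rZ-\gamma\psi(U)\big)\big]=\beta\gamma+O_*(d^{-c/4}).$$

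The terms $\lambda\|m\|^2$ and $\alpha\,\mathbb E[\psi(U)m^\top Y_0]$ cancel by (11), up to the same error. Gaussian integration by parts gives $\mathbb E[\psi(U)Z]=r\,\mathbb E\psi'(U)$. Hence

$$r^2\big(\lambda+\alpha\,\mathbb E\psi'(U)\big)=\gamma(\sigma^2+\beta)+O_*(d^{-c/4}).$$

Multiply by $\gamma$ and use (10) to get (12). Here we used that $\gamma$, $r$ and $m$ are $O_*(1)$.

By (9) and Lemma 2, $\|\theta_i\|/\sqrt d\le\|m\|+r+O_*(d^{-1/4})$. With (R1) and (5), this gives

$$\|t_i+\gamma w_i\|_p\le K_p(R+\lambda^{-b}d^{-c/4})$$

for a numerical $b$. Enlarge $b$ so that it also serves in the error terms of (10)–(13), and choose $a=c/(4b+40)$. Then $\lambda^{-b}d^{-c/4}=\lambda^{10}$. ■

## 4 The Threshold for Random Convex Hulls

From now on $a$ is fixed as in Lemma 4. The function $\mu\mapsto\delta_\mu$ in (2) is convex. At the origin it has value $\frac12$ and gradient $2\,\mathbb EZ_+\cdot\mathbb EY$. Therefore

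$$\delta(Y)\le\tfrac12,\qquad\text{with equality if and only if }\ \mathbb EY=0.\tag{15}$$

The next lemma lets us work with bounded $\mu$.

**Lemma 5** *There is an $L$, depending only on $\bar\alpha,c,(\kappa_p)$, such that every regular $Y$ has at least one of the following properties.*

*(a) $\mathbb E(v^\top Y)_+\ge1/L$ for all unit vectors $v$, and $\delta(Y)=\delta_\mu$ for some $\|\mu\|\le L$.*

*(b) $\delta_\mu\le1/(2\bar\alpha)$ for some $\|\mu\|\le L$.*

**Proof.** Let $\xi=v^\top Y$ with $\|v\|=1$, and put $\eta=(8\bar\alpha)^{-1/2}$. By (R3),

$$\mathbb E(Z-L_0|\xi|)_+^2\le\kappa_1L_0^{-c}\,\mathbb E|Z|^{2+c}\le\eta^2$$

for a sufficiently large constant $L_0$. Since $\xi=-|\xi|+2\xi_+$, Hölder's inequality gives

$$\sqrt{\delta_{L_0v}}\le\eta+2L_0\|\xi_+\|_2\le\eta+2L_0\,\kappa_4^{2/3}(\mathbb E\xi_+)^{1/3}.$$

Choose $L\ge L_0$ so large that the last term is at most $\eta$ whenever $\mathbb E\xi_+<1/L$. If this happens for some $v$, then (b) holds. Otherwise Jensen's inequality gives $\delta_\mu\ge(\mathbb E(\mu^\top Y)_+)^2\ge\|\mu\|^2/L^2$ for all $\mu$. As $\delta_0=\frac12$, (a) follows. ■

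**Theorem 6** *There are a $\tau>0$ depending only on $c$ and, for every $\bar\alpha\ge1$, a constant $K$ depending only on $\bar\alpha,c,(\kappa_p)$ with the following property. Let $Y_1,\dots,Y_k$ be independent copies of a regular vector $Y\in\mathbb R^d$, where $k\le\bar\alpha d$.*

*(i) If $k\,\delta(Y)\le(1-d^{-\tau})d$, then $0\notin\operatorname{conv}\{Y_1,\dots,Y_k\}$ with probability at least $1-Kd^{-\tau}$.*

*(ii) If $k\,\delta(Y)\ge(1+d^{-\tau})d$, then $0\in\operatorname{int}\operatorname{conv}\{Y_1,\dots,Y_k\}$ with probability at least $1-Kd^{-\tau}$.*

**Proof.** Put $\varepsilon=\lambda^{1/8}$ and $\tau=a/9$. We may assume that $d$ is large, so that $2\varepsilon\le d^{-\tau}\le\frac12$. Since $\psi'\le1$, equation (10) implies $\gamma\ge1/K$.

*(i)* By Lemma 5 there is a $\mu$ with $\|\mu\|\le L$ and $\alpha\delta_\mu\le1-\varepsilon$. Take $\beta=0$. We show that $\theta$ strictly separates the sample from the origin with high probability.

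The inequality $F(\theta)\le F(0)$ gives $R^2\le K/\lambda$. Integration by parts and (10)–(12) then give

$$\alpha\,\mathbb E\big[\psi(U)(Z+\mu^\top Y_0)\big]=\frac r\gamma-\lambda r-\lambda\mu^\top m+O(\lambda^9)\ \ge\ \sigma-K\lambda R-K\lambda^5 .$$

Because $\psi\ge0$, the Cauchy–Schwarz inequality bounds the left side by $\sigma\sqrt{\alpha\delta_\mu}\le(1-\varepsilon/2)\sigma$. Thus

$$\sigma\le K\lambda(1+R)/\varepsilon .$$

For $i\le k$ we have $w_i\ge0$, and $w_i=0$ unless $t_i>-1$. So (3) gives $\lambda\|\theta\|^2=-\sum_{i\le k}w_it_i\le\sum_{i\le k}w_i$. By (13), $\lambda R^2\le K\sigma+K\lambda^{10}$. Together, the two estimates yield

$$R\le K/\varepsilon,\qquad\sigma\le K\lambda/\varepsilon^2 .$$

Next, $\psi'\le\ell''\circ\pi\le K\sqrt\psi$, so $\alpha\,\mathbb E\psi'(U)\le K\sqrt\sigma$. Equation (10) now shows that $\gamma\ge\varepsilon/(K\sqrt\lambda)$.

If $t_i\ge0$ for some $i\le k$, then $t_i+\gamma w_i\ge\gamma\ell'(0)$. By (14) and Markov's inequality,

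$$\mathbb P(t_i\ge0)\le K_p\Big(\frac{1+R}{\gamma}\Big)^p\le K_p\Big(\frac{\sqrt\lambda}{\varepsilon^2}\Big)^p=K_p\lambda^{p/4}.$$

Take $p=8/a$ and sum over $i\le k$. With probability at least $1-K/d$, all $Y_i^\top\theta$ are negative.

*(ii)* The hypothesis excludes case (b) of Lemma 5, so (a) holds. Set aside $k'=\lceil\varepsilon d\rceil\le d$ samples, and write $k$ for the number of the remaining ones. By (15), we still have $\alpha\,\delta(Y)\ge1+\varepsilon$. We first show that the cone

$$\mathcal C=\{v:\ Y_i^\top v\le0,\ i=1,\dots,k\}$$

is small, and then remove what is left of it with the $k'$ further samples.

Take $\beta=1$. By (12) and $\gamma\ge1/K$, we have $\gamma\sigma\le r$ and $\gamma\le2r$ for large $d$. The inequality $F(\theta)\le F(0)$ gives

$$\tfrac12\sum_{i\le k}(t_i)_+^2\le k\ell(0)+h^\top\theta,$$

so $\alpha\,\mathbb E\pi(U)_+^2\le K\gamma$ by (13). Now use (2) with $\mu=m/r$, and the identity $U=\gamma\psi(U)+\pi(U)$:

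$$r\sqrt{1+\varepsilon}\ \le\ \sqrt\alpha\,\|U_+\|_2\ \le\ \gamma\sigma+\sqrt\alpha\,\|\pi(U)_+\|_2\ \le\ r+K\sqrt\gamma .$$

Since $\gamma\le2r$, it follows that $\gamma\le K/\varepsilon^2$.

Let $\bar h$ be the projection of $h$ onto $\mathcal C$. Then

$$-h^\top\theta\le F(\theta)\le F(\bar h/\lambda)\le k\ell(0)-\frac{\|\bar h\|^2}{2\lambda},$$

and (13) gives

$$\mathbb E\|\bar h\|^2\le K\lambda d/\varepsilon^2.\tag{16}$$

Let $\mathcal C_1=\{v\in\mathcal C:\|v\|\le1\}$, so that $\|\bar h\|=\max_{v\in\mathcal C_1}h^\top v$. Put $\varphi(v)=\mathbb E(v^\top Y)_+$ and

$$V=\max_{v\in\mathcal C_1}\ \sum_{j=k+1}^{k+k'}\big[\varphi(v)-(v^\top Y_j)_+\big]\ \ge0 .$$

Condition on $Y_1,\dots,Y_k$. Symmetrization and the contraction principle for the 1-Lipschitz map $t\mapsto t_+$ [15], followed by Jensen's inequality, give

$$\mathbb EV\le2\,\mathbb E\max_{v\in\mathcal C_1}\sum_{j=k+1}^{k+k'}\varsigma_j\,v^\top Y_j\le2\sqrt d\;\mathbb E\|\bar h\|.$$

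Suppose the origin is not interior to the convex hull of all $k+k'$ samples. Then some unit vector $v\in\mathcal C$ has $v^\top Y_j\le0$ for all $j\le k+k'$, and hence $V\ge k'/L$. By Markov's inequality and (16), this has probability at most $K\sqrt\lambda/\varepsilon^2=K\lambda^{1/4}$. ■

Both the event and $\delta(Y)$ are invariant under invertible linear maps. It is therefore enough that $(\mathbb E\,YY^\top)^{-1/2}Y$ be regular.

Condition (R3) was used only in Lemma 5. It can be dropped if $\mathbb EY=0$, because then $\mathbb E(v^\top Y)_+=\frac12\mathbb E|v^\top Y|\ge\frac12\kappa_4^{-2}$ for unit $v$, which gives (a).

## 5 Applications

We first exhibit two large families of regular vectors.

**Lemma 7** *(a) Every log-concave $Y\in\mathbb R^d$ with $\mathbb E\,YY^\top=I$, possibly supported on an affine hyperplane, is regular with numerical constants.*

*(b) Let $s\sim\mathcal N(0,I_n)$, and let $\mathcal P$ be a space of polynomials of degree at most $q$ with dimension $d\ge n^q/q!$. Let $Y$ list the values at $s$ of an $L^2$-orthonormal basis of $\mathcal P$. Then $Y$ is regular with constants depending only on $q$.*

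**Proof.** By Carbery and Wright [3], a polynomial $P$ of degree at most $q$ in a log-concave vector, normalized by $\|P\|_2=1$, satisfies

$$\|P\|_p\le K_{p,q},\qquad\mathbb P(|P|\le t)\le K_q\,t^{1/q},$$

with constants independent of the dimension. This gives (R1) and (R3) in both cases. It also reduces (R2) to a bound on the variance of $Y^\top MY$.

In (a), the covariance of $Y$ is at most $I$. Klartag's bound [13] on the Poincaré constant gives $\operatorname{Var}\phi(Y)\le K\log(d+1)\,\mathbb E\|\nabla\phi(Y)\|^2$ for smooth $\phi$. Hence $\operatorname{Var}(Y^\top MY)\le Kd\log(d+1)$, and $c=\frac14$ will do.

In (b), expand $P=\sum_\nu b_\nu\chi_\nu$ in the orthonormal Hermite polynomials $\chi_\nu$, with $\sum_\nu b_\nu^2=1$. Then $\partial_jP=\sum_\nu\sqrt{\nu_j+1}\,b_{\nu+e_j}\chi_\nu$. By the Cauchy–Schwarz inequality,

$$\|\nabla P(s)\|^2\le q\sum_{|\nu|<q}\chi_\nu(s)^2 .$$

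The right side therefore bounds the squared spectral norm of the Jacobian of $s\mapsto Y$. The Gaussian Poincaré inequality and the fourth moment bound give

$$\operatorname{Var}(Y^\top MY)\le4q\sum_{|\nu|<q}\mathbb E\big[\chi_\nu(s)^2\|Y\|^2\big]\le K_q\,n^{q-1}d\le K_q\,d^{2-1/q}.$$

So $c=1/(2q)$ will do. ■

### 5.1 Dynamic Scaling

For $C,\Sigma\succ0$ and $s\sim\mathcal N(0,\Sigma)$ independent of $Z$, put

$$\delta(C,\Sigma)=\inf\big\{\mathbb E(Z+s^\top Xs)_+^2:\ X\in S^n,\ \langle C,X\rangle=0\big\}.$$

**Theorem 8** *There are a numerical $\tau>0$ and, for every $\bar\alpha\ge1$, a constant $K$ with the following property. Let $n\ge2$, $d=\frac12n(n+1)-1$ and $k\le\bar\alpha d$. Let $C,\Sigma\succ0$ be fixed, and let $s_1,\dots,s_k\sim\mathcal N(0,\Sigma)$ be independent. With probability at least $1-Kd^{-\tau}$, program (1)*

- *recovers every $A\succ0$ if $k\,\delta(C,\Sigma)\ge(1+d^{-\tau})d$,*
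- *recovers no $A\succ0$ if $k\,\delta(C,\Sigma)\le(1-d^{-\tau})d$.*

*Moreover, $\delta(C,\Sigma)\le\frac12$, with equality exactly if $C$ is a multiple of $\Sigma$. In that case the threshold is $(1+o(1))n^2$ and no upper bound on $k$ is needed.*

**Proof.** Substitute $s=\Sigma^{1/2}s'$ and apply Lemma 7(b) with $q=2$ to $\mathcal P_C$, noting that $d\ge n^2/2$. The two assertions on recovery then follow from Lemma 1 and Theorem 6.

The mean of $Y$ vanishes exactly if $\langle\Sigma,X\rangle=0$ for all $X\perp C$, i.e., if $C$ is a multiple of $\Sigma$. Now use (15). The bound on $k$ can be dropped in this case, because condition 4 of Lemma 1 persists when steps are added. ■

The event depends only on the directions of the steps. So $k$ independent uniform unit vectors in $\mathbb R^n$ form a scalable frame with probability tending to 1 if $\liminf k/n^2>1$, and to 0 if $\limsup k/n^2<1$.

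The next lemma measures the cost of a mismatch between $C$ and $\Sigma$. Put

$$J=\frac n2\log\frac{\operatorname{tr}(\Sigma^{-1}C)/n}{\det(\Sigma^{-1}C)^{1/n}}\ \ge0 .$$

**Lemma 9** *For a numerical $K$ we have $e^{-K(1+J)}\le\delta(C,\Sigma)\le e^{-J}$. For every number $k$ of independent steps from $\mathcal N(0,\Sigma)$, the probability of recovery is at most $ke^{-J}$.*

**Proof.** By a linear substitution we may assume $\Sigma=I$, and by scaling $\operatorname{tr}C=n$. The matrix $X=\frac12(I-C^{-1})$ is orthogonal to $C$, and

$$\mathbb E\,e^{s^\top Xs}=\sqrt{\det C}=e^{-J}.$$

Recovery requires $s_i^\top Xs_i\ge0$ for some $i$, so Markov's inequality bounds its probability by $ke^{-J}$. The inequality $t_+^2\le4e^{t-2}$ gives $\delta(C,I)\le4e^{-3/2}e^{-J}\le e^{-J}$.

Now let $X\perp C$ be arbitrary and put $\Omega=\{s:s^\top Xs\ge0\}$. Under $Q=\mathcal N(0,C)$ the polynomial $s^\top Xs$ has mean zero. Its second and fourth moments are comparable, so $Q(\Omega)\ge p_0$ for a numerical $p_0>0$. The relative entropy of $Q$ with respect to $P=\mathcal N(0,I)$ equals $J$. The entropy inequality

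$$Q(\Omega)\log\frac1{P(\Omega)}\le J+\log2$$

therefore gives $P(\Omega)\ge e^{-K(1+J)}$. Finally, $\mathbb E(Z+s^\top Xs)_+^2\ge\frac12P(\Omega)$. ■

Thus $O(n^2)$ Gaussian steps suffice precisely if $J$ stays bounded, and Theorem 8 gives the sharp constant throughout this regime. If $J$ is of order $n$, exponentially many steps are needed.

For an example, let $\Sigma=I$ and $C=\operatorname{diag}(\rho,1,\dots,1)$ with $0<\rho<1$ fixed. By convexity and symmetry it suffices to consider multiples of $X=\operatorname{diag}(1,-\frac\rho{n-1},\dots,-\frac\rho{n-1})$. With a second independent standard normal $W$,

$$\lim_{n\to\infty}\delta(C,I)=\min_{t\in\mathbb R}\ \mathbb E\big(Z+t(W^2-\rho)\big)_+^2 .$$

The choice $t=-\rho^{-1/2}$ shows that this tends to zero as $\rho\to0$.

In contrast, every $X\perp C$ has $|\mathbb E\,s^\top Xs|\le\|X\|_F$, while the standard deviation of $s^\top Xs$ is $\sqrt2\|X\|_F$. A Gaussian vector with the mean and covariance of $Y$ would thus have $\delta\ge\frac12\mathbb P(Z\ge1/\sqrt2)>0.1$ for all such $\rho$. For small $\rho$, a Gaussian surrogate predicts the wrong threshold.

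### 5.2 Convex Bodies, Separability and Cubature

In the following statement, *sharp threshold* is meant in the sense of Theorem 6, for independent samples of size $k\le\bar\alpha d$.

**Corollary 10** *(a) Let $X\in\mathbb R^d$ have a log-concave density and let $z\in\mathbb R^d$. The event $z\in\operatorname{conv}\{X_1,\dots,X_k\}$ has a sharp threshold at $d/\delta(X-z)$. For $z=\mathbb EX$, and in particular for the barycenter of a uniformly sampled convex body, the threshold is $2d$.*

*(b) Let $X\in\mathbb R^{d-1}$ have a log-concave density, and let the label $b\in\{\pm1\}$ have an arbitrary conditional law given $X$. Strict separability of the labeled sample by an affine function is lost at the sharp threshold*

$$d\Big/\inf_{\mu_0\in\mathbb R,\ \mu\in\mathbb R^{d-1}}\mathbb E\big(Z+b(\mu_0+\mu^\top X)\big)_+^2 .$$

*(c) Fix $q\geq1$ and let $d=\binom{n+q}{q}-1$. Consider $k$ standard Gaussian points in $\mathbb R^n$. The existence of nonnegative weights on them that reproduce the Gaussian integrals of all polynomials of degree at most $q$ has a sharp threshold at $2d$.*

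**Proof.** Apply Theorem 6 and Lemma 7 after linear normalization. In (a), take $Y=X-z$. In (b), take $Y=b\,(1,X)$ and recall that signs do not affect regularity; strict separability means that the origin is outside the convex hull. In (c), take for $\mathcal P$ the polynomials of degree at most $q$ with mean zero. The value $2d$ in (a) and (c) follows from (15). ■

Theorem 6 also has a direct meaning for the size of a bundle. A cutting model on $\mathbb R^d$ is unbounded below if the origin lies outside the convex hull of its subgradients, and it has bounded level sets if the origin lies in the interior. For $O(d)$ independent subgradients from a regular law, the model passes from the first state to the second at size $d/\delta\ge2d$.

## 6 Conclusion

For positive definite quadratics with an exact gradient at the center, whether dynamic scaling reproduces the Hessian depends only on the steps and the cost matrix. With a cost matrix fixed in advance, independent Gaussian steps need at least $(1-o(1))n^2$ evaluations, and this is attained when the cost is proportional to their covariance. With the cost $\sum_is_is_i^\top$ formed from the steps themselves, $n$ linearly independent steps suffice. This is a reason to prefer the latter choice to the trace.

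Several questions remain. The exponent $\tau$ obtained here is small, whereas Wendel's formula suggests a transition window of order $\sqrt d$. The sharp constant is proved only for $k=O(d)$, and it would be interesting to know how far formula (2) extends when $\delta$ tends to zero. Finally, the steps of an actual bundle method are dependent. Lemma 1 applies to them, but the probabilistic results do not.
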